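# Acting on What You See: The Limits of Distributional Generalization for Families of Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional generalization (DG) with parameter $\delta$ says that every bounded test of a model has the same expected value, within $\delta$, on training data and on fresh data. A designer who acts on the training data, however, examines many tests and picks one. We determine what DG guarantees in this situation, for algorithms on finite spaces that satisfy $\delta$-DG under every distribution and use $n\ge\delta^{-2}$ examples. For model-dependent families of VC dimension $d\ge3$, the expected largest train–test gap is $O(\delta^{1/d})$. For families of linear dimension $k$, it is $O(\min\{1,\sqrt\delta\,k^{1/4}\})$. For every $n\ge1000\,\delta^{-2}$, we construct algorithms that attain these bounds up to universal constants. Thus, DG alone implies uniform convergence, but a given accuracy requires $\delta$ to be exponentially small in $d$. If DG is assumed only at the source distribution, the gap can be almost one already for $d=2$. Finally, we obtain the optimal generalization bounds for binned calibration under DG and under strong DG.

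## 1 Introduction

Machine learning has two standard ways of arguing that training performance carries over to new data. Uniform convergence controls a whole family of tests at once, provided that the family is small and is fixed in advance. Stability allows the test to depend on the trained model in any way, provided that the algorithm is insensitive to individual examples.

Kulynych, Yang, Yu, Błasiok, and Nakkiran (2022) turn a consequence of stability into a design principle, called "What You See Is What You Get" (WYSIWYG). They formalize it as distributional generalization (DG), derive it from differential privacy, and use it to justify interventions made on the training data. For conclusions about the realized training set, they assume more than DG. Their bound on the absolute gap of a test assumes total-variation (TV) stability. Their bound of $\delta/\tau$ for calibration with bin width $\tau$ assumes an intermediate notion, strong DG.

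**From One Test to Many.** How far does the principle reach on its own? Choosing a threshold, refitting a prediction head, and auditing calibration all involve a family of tests which depends on the model, and a maximum over this family which depends on the data.

The usual arguments do not apply here. DG lets deviations of opposite signs cancel, so it offers no tail bound for a union bound. Passing to a net is also problematic, as the training set might lie in the small region where a test differs from its representative. We show that DG under *every* distribution, which is the form that privacy provides, overcomes both obstacles. We also find the resulting rates.

**Our Contributions.** The upper bounds below assume $n\ge\delta^{-2}$, and the matching examples exist for all $n\ge1000\,\delta^{-2}$. All rates are capped at one.

1. For families of VC dimension $d\ge3$, the worst-case uniform gap under $\delta$-DG is $\Theta(\delta^{1/d})$, with constants independent of $d$. Assuming strong DG does not improve it.
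2. For families of linear dimension $k$, the worst-case uniform gap under $\delta$-DG is $\Theta(\sqrt\delta\,k^{1/4})$.
3. Strong DG at the source distribution alone allows a gap of $1-\delta$ at VC dimension two.
4. Binned calibration generalizes under plain DG, at the optimal rate $\sqrt\delta\,\tau^{-1/4}$. Under strong DG, the bound $\delta/\tau$ improves to order $\delta/\sqrt\tau$, and no further.

## 2 Theory of Distributional Generalization for Families of Tests

We first recall DG and define the uniform gap. We then state matching upper and lower bounds, and examine their assumptions. All proofs are in the appendices.

**Notation.** The example space $\mathcal Z$ and the parameter space $\Theta$ are finite, and no upper bound depends on their sizes. A randomized algorithm $\mathcal T$ maps a dataset $S\sim D^n$ to $\theta=\mathcal T(S)$. We write $\hat S$ for the empirical distribution. For a signed measure $\mu$, we write $\mu(\phi)=\sum_z\mu(z)\phi(z)$ and $\|\mu\|=\sum_z|\mu(z)|$. Throughout, $0<\delta\le1/2$, and $c,C$ denote positive universal constants.

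### 2.1 DG and the Uniform Gap

A *test* assigns to each $\theta$ a function $\phi_\theta:\mathcal Z\to[0,1]$.

**Definition 2.1** (following Kulynych et al., 2022). The algorithm satisfies *$\delta$-DG at $D$* if $|\mathbb E(\hat S-D)(\phi_\theta)|\le\delta$ for all tests. It satisfies *$\delta$-strong DG at $D$* if $\mathbb E|(\hat S-D)(\phi_\theta)|\le\delta$ for all tests. When we omit "at $D$", the property is required for every distribution on $\mathcal Z$.

**Definition 2.2.** A *family* $\Phi$ assigns to each $\theta$ a nonempty set $\Phi_\theta$ of functions $\mathcal Z\to[0,1]$. Its *uniform gap* is
$$\operatorname{gap}_D(\mathcal T,\Phi)=\mathbb E\sup_{\phi\in\Phi_\theta}|(\hat S-D)(\phi)|.$$
The family has *VC dimension at most $d$* if every $\Phi_\theta$ is a Boolean class of VC dimension at most $d$. It has *linear dimension at most $k$* if every $\Phi_\theta$ spans a space of dimension at most $k$.

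The union of the sets $\Phi_\theta$ is unrestricted.

### 2.2 Uniform Convergence from DG

**Theorem 2.3.**

(a) Suppose that $\mathcal T$ satisfies $\delta$-DG and $n\ge\delta^{-2}$. For every $D$ and every family of VC dimension at most $d$,
$$\operatorname{gap}_D(\mathcal T,\Phi)\le C\cdot\begin{cases}\sqrt\delta,&d=1,\\ \sqrt\delta\,\ln(1/\delta),&d=2,\\ \delta^{1/d},&d\ge3.\end{cases}$$

(b) For all $d\ge1$ and $n\ge1000\,\delta^{-2}$, there are a space $\mathcal Z$, an algorithm satisfying $\delta$-strong DG, a distribution $D$, and a family of VC dimension at most $d$ with gap at least $\delta^{1/d}/25$. Moreover, the member $\hat\phi\in\Phi_\theta$ with the largest training value satisfies $\mathbb E(\hat S-D)(\hat\phi)\ge\delta^{1/d}/25$.

**Theorem 2.4.**

(a) Suppose that $\mathcal T$ satisfies $\delta$-DG and $n\ge\delta^{-2}$. For every $D$ and every family of linear dimension at most $k$,
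$$\operatorname{gap}_D(\mathcal T,\Phi)\le C\sqrt\delta\,k^{1/4}.$$

(b) For all $k\ge1$ and $n\ge1000\,\delta^{-2}$, there are a space $\mathcal Z$, an algorithm satisfying $\delta$-DG, a distribution $D$, and a family of at most $k$ Boolean tests with gap at least $c\min\{1,\sqrt\delta\,k^{1/4}\}$.

The case $k=1$ shows that Theorem 2.3(a) is also tight for $d=1$. For $d=2$, our bounds differ by a logarithmic factor.

**Proof Idea.** We draw a pool of $n^2$ examples from $D$ and apply DG to the uniform distribution on the pool. With constant probability, the algorithm then receives an ordinary sample from $D$. Next, we reveal the pool one point at a time. If the training examples were strongly correlated given the model, the revealed points would help to predict the others, which DG forbids. This bounds the conditional correlations in Hilbert–Schmidt norm, and so controls about $\delta^{-2}$ tests simultaneously.

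A VC class has a net of this size at $L_2$ radius $O(\delta^{1/d})$. A second, smaller pool shows that the training set cannot concentrate on the regions that the net misses.

### 2.3 The Role of the Assumptions

The argument uses DG at distributions other than the source. This is necessary.

**Proposition 2.5.** For every $n\ge\delta^{-2}$, there are a distribution $D$, an algorithm satisfying $\delta$-strong DG at $D$, and a family of VC dimension at most two with gap at least $1-\delta$.

In the other direction, stability gives much more than DG. The supremum in Definition 2.2 is a query of sensitivity $1/n$. The transfer results of Bassily et al. (2016) therefore bound the gap of a $\delta$-TV-stable algorithm by $O(\delta+\sqrt{d/n})$. Theorem 2.3 measures what is lost by retaining only the DG guarantee of such an algorithm.

## 3 Example Applications

**Refitting on the Training Data.** Suppose that we train a representation $\theta$ with a $\delta$-DG algorithm. We then use the same data, in any way, to choose a binary prediction head from a class of VC dimension $d\ge3$. The accuracy indicators of the heads form a family of VC dimension at most $d$.

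By Theorem 2.3(a), the expected train–test accuracy gap is at most $\alpha$ when $\delta\le(\alpha/C)^d$ and $n\ge\delta^{-2}$. For $\delta>(25\alpha)^d$, part (b) gives examples with arbitrarily large $n$ in which empirical risk minimization has a larger gap. To see this, read its tests as classifiers on data whose label is always one.

**Calibration.** Let $z=(x,y)$ with $y\in\{0,1\}$, and let $f_\theta(x)\in[0,1]$ be the prediction. Suppose that $k=1/\tau\ge4$ is an integer, and put $\pi_b=b\tau$. The binned calibration gap of Kulynych et al. (2022), under a distribution $\mu$, is
$$\operatorname{cgap}(\mu)=\sum_{b=0}^{k-1}|\mu(\psi_b)|,\qquad \psi_b(x,y)=\mathbb 1\{f_\theta(x)\in(\pi_b,\pi_b+\tau)\}\,(y-\pi_b).$$

**Corollary 3.1.** For $n\ge\delta^{-2}$,
$$\mathbb E|\operatorname{cgap}(\hat S)-\operatorname{cgap}(D)|\le\begin{cases}C\min\{1,\sqrt\delta\,\tau^{-1/4}\}&\text{under $\delta$-DG},\\ C\min\{1,\delta\,\tau^{-1/2}\}&\text{under $\delta$-strong DG}.\end{cases}$$
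For every $n\ge1000\,\delta^{-2}$, there are examples in which $\mathbb E[\operatorname{cgap}(\hat S)-\operatorname{cgap}(D)]$ attains each bound up to a universal constant.

In these examples, a nearly calibrated model appears miscalibrated on its training set. The expected difference in the opposite direction is always at most $2\delta$, because the signs of $D(\psi_b)$ are determined by $\theta$.

## 4 Algorithms which Generalize One Test at a Time

All the matching examples come from one algorithm. It gives random features to all inputs, and tilts the features of the training inputs in a direction that it does not disclose.

**Definition 4.1.** Let $(\Omega,P)$ be a finite probability space, let $0<\gamma\le1/3$, and let $J$ be uniform on $[M]$. Functions $v_1,\dots,v_M$ on $\Omega$ are *$(\gamma,r)$-tilts* if:

1. $v_j>-1$, $P(v_j)=0$, and $P(v_j^2)\le\gamma^2$ for all $j$;
2. $\mathbb E_Jv_J(\omega)=0$ and $\mathbb E_Jv_J(\omega)^2\le1$ for all $\omega$;
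3. $\mathbb E_JP(v_Jh)^2\le(\gamma^2/r)P(h^2)$ for all $h:\Omega\to\mathbb R$.

> **Algorithm 1 (Hidden Tilt).**
>
> **Input:** examples with inputs $x_1,\dots,x_n\in\mathcal X$. Labels are ignored.
>
> 1. Draw $J$ uniformly from $[M]$. Draw $\theta(x)\sim P$ independently for all $x\in\mathcal X$.
> 2. If $x_1,\dots,x_n$ are distinct, redraw each $\theta(x_i)$ independently from $(1+v_J)P$.
> 3. Output the table $\theta:\mathcal X\to\Omega$.

Under a diffuse distribution, the tilted entries are lost among the others. Under a concentrated one, the inputs repeat and nothing is tilted. The following bound covers these cases and everything between them.

**Proposition 4.2.** For $n\ge2$ and any finite $\mathcal X$, Algorithm 1 with $(\gamma,r)$-tilts satisfies
$$\Big(\frac{2\gamma^2}{\sqrt r}+\frac4n\Big)\text{-DG}\qquad\text{and}\qquad\Big(\frac{3\gamma}{\sqrt r}+\frac{13}{\sqrt n}\Big)\text{-strong DG}.$$

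A family with one test for each possible direction still finds the tilt. For Theorem 2.3(b), the directions are hyperplanes in $\mathbb F_q^d$ with $q^d\approx\delta^{-2}$.

## 5 Related Work

**Distributional Generalization.** The name DG is due to Nakkiran and Bansal (2020). Alabdulmohsin (2016) studies the same quantity as *uniform generalization*, including its relation to concentration and adaptive learning. Theorem 2.4(b) with $k=1$ rules out a bound of the form $O(\delta+n^{-1/2})$ on the expected absolute gap of a single test.

The closest work is that of Kulynych et al. (2022). They introduce strong DG, observe that deviations of opposite signs can cancel under DG, and prove the $\delta/\tau$ calibration bound. Algorithm 1 develops their observation. Kulynych et al. (2025) and Kulynych and Asoodeh (2026) give sharper on-average bounds under $f$-differential privacy. Our upper bounds assume neither privacy nor stability.

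**Adaptive Data Analysis.** Robust generalization (Cummings et al., 2016) is the high-probability counterpart of DG. Nissim et al. (2018) show that it does not compose. Their counterexample also discards samples with repeated points, a device that we reuse. Our results concern the dependence of the gap on the dimension of the selection step.

**Calibration.** Futami and Fujisawa (2024) bound the train–test gap of binned calibration by $O(\sqrt{(\mathrm{eCMI}+k)/n})$, where eCMI is an evaluated conditional mutual information. Corollary 3.1 instead determines what follows from DG or strong DG alone.

**Techniques.** Conditioning to reduce correlations is the idea behind correlation rounding (Barak, Raghavendra, and Steurer, 2011; Raghavendra and Tan, 2012) and stochastic localization (Eldan, 2020). We use a potential adapted to total variation in place of variance or entropy. The hybrid argument in Lemma A.1 is the dual form of Marton's (1986) coupling. Chaining and second-moment calculations for mixtures are standard.

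## 6 Conclusions and Future Work

When it holds for all distributions and $n\ge\delta^{-2}$, the WYSIWYG property survives data-dependent selection among VC families of dimension $o(\log(1/\delta))$. It can fail by a constant at dimension of order $\log(1/\delta)$. Guarantees for larger families must use more about the algorithm than its DG parameter.

Our examples are artificial, and do not show that practical training methods behave in this way. We leave open the logarithmic factor at $d=2$, and the optimal rates for $n\ll\delta^{-2}$.

## Appendix A: Proofs of the Upper Bounds

In this appendix, $\mathcal T$ satisfies $\delta$-DG and $n\ge\delta^{-2}$. We restrict $\mathcal Z$ to the support of $D$. We use two published facts about a class of sets of VC dimension at most $d$.

**Packing** (Haussler, 1995). Under any probability measure, an $\varepsilon$-separated subset in $L_1$, with $\varepsilon\le1$, has size at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$.

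**Relative approximation** (Li, Long, and Srinivasan, 2001). There is a universal $c_0$ with the following property. Let $\alpha,\nu,\beta\in(0,1/2]$ and $N\ge c_0(d\ln(1/\nu)+\ln(1/\beta))/(\alpha^2\nu)$. With probability at least $1-\beta$ over $U\sim D^N$, every set $H$ in the class satisfies
$$|\hat U(H)-D(H)|\le\alpha\big(\hat U(H)+D(H)+\nu\big).$$

### A.1 The Pool Experiment

Fix an integer $N$ with $\rho:=n/N\le\delta$. Draw $U\sim D^N$ and independent uniform indices $I_1,\dots,I_n\in[N]$. Put $S=(U_{I_1},\dots,U_{I_n})$ and $\theta=\mathcal T(S)$. Let $\xi_i$ indicate that index $i$ was used, and let $\mathcal E$ be the event that the indices are distinct.

Given $\mathcal E$, the pair $(S,\theta)$ has its usual law, the indices are independent of it, and the unused entries of $U$ are fresh draws from $D$.

For $0\le t<N$, let $\mathcal F_t=\sigma(\theta,U_1,\dots,U_t)$, and let $p_t$ be the law of $U_N$ given $\mathcal F_t$. This is a martingale. As $U$ is exchangeable given $\theta$, the measure $p_t$ is also the conditional law of every $U_i$ with $i>t$.

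**Lemma A.1.** We have $\mathbb E\|p_t-D\|\le8\rho\delta$ for all $t<N$. Moreover, suppose that $\Psi(\theta,u)$ changes by at most one when one entry of $u$ changes. For an independent $U'\sim D^N$,
$$\mathbb E\Psi(\theta,U)\le\mathbb E\Psi(\theta,U')+4\delta n.$$

*Proof.* Let $I^*$ be a uniformly chosen entry of $(I_1,\dots,I_n)$, and let $I'$ be an independent uniform index. Condition on $U=u$. By DG at $\hat u$, the pairs $(\theta,u_{I^*})$ and $(\theta,u_{I'})$ are within $\delta$ in total variation. Given either pair, its index is uniform among the positions of $u$ that hold the observed value. Hence $(U,\theta,I^*)$ and $(U,\theta,I')$ are within $\delta$.

Both indices are uniform. By symmetry among the positions, conditioning on $I^*=N$ therefore changes the law of $(U,\theta)$ by at most $\delta$ in total variation.

Take an $\mathcal F_{N-1}$-measurable $\phi:\mathcal Z\to[0,1]$, and put $F=\phi(U_N)-D(\phi)$. An unused entry is fresh, so $\mathbb EF=\mathbb E[\xi_NF]\le\rho$. Let $a$ count the uses of index $N$. Then $\mathbb E(a-\xi_N)\le\mathbb E\binom a2\le\rho^2/2$, and
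$$\mathbb E[aF]=\rho\,\mathbb E[F\mid I^*=N]\le\rho(\mathbb EF+2\delta).$$
Thus $\mathbb EF\le2\rho\delta+\frac32\rho^2\le4\rho\delta$. Maximizing over $\phi$ gives the first claim for $t=N-1$. Jensen's inequality gives it for smaller $t$.

For the second claim, compare $\Psi(\theta,U_{\le t+1},U'_{>t+1})$ with $\Psi(\theta,U_{\le t},U'_{>t})$. Their expectations differ by at most $\frac12\mathbb E\|p_t-D\|$. Sum over $t$. ∎

### A.2 Controlling Low-Dimensional Families

In this subsection $N=n^2$, so $\rho=1/n$ and $\Pr(\mathcal E)\ge1/2$. With $e_z$ the point mass at $z$, define
$$X_i=\xi_i(e_{U_i}-D),\qquad V_t=\frac1n\sum_{i>t}X_i.$$
We have $\mathbb E[V_t\mid\mathcal E,S,\theta]=(1-t/N)(\hat S-D)$. For $t\le N/2$, Jensen's inequality gives
$$\operatorname{gap}_D(\mathcal T,\Phi)\le4\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sup_{\phi\in\Phi_\theta}|V_t(\phi)|\Big].\tag{1}$$

**Lemma A.2.** There are a fixed $t\le N/2$, a random signed measure $Y$, and an $\mathcal F_t$-measurable measure $W\ge D$ with
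$$\mathbb E\|V_t-Y\|\le C\delta,\qquad\mathbb E\|W\|\le C,$$
such that the following holds. Let $s>0$ and $1\le k\le\delta^{-2}$. Let $\mathcal G$ be an $\mathcal F_t$-measurable set of functions whose span has dimension at most $k$, with $W(h^2)\le s\|W\|$ for all $h\in\mathcal G$. Then
$$\mathbb E\sup_{h\in\mathcal G}|Y(h)|\le C\sqrt{s\delta}\,k^{1/4}.$$

*Proof.* **Step 1: choosing $t$.** Set
$$x_t(z)=\frac{n\,(p_t(z)-D(z))}{\delta D(z)},\qquad w_t=1+|x_t|,\qquad g(x)=|x|-\ln(1+|x|).$$
Each $x_t(z)$ is a martingale, and $\mathbb ED(|x_t|)\le8$ by Lemma A.1. We have $\frac14\min\{x^2,|x|\}\le g(x)\le|x|$. Also, $g''(x+a)=(1+|x+a|)^{-2}\ge(1+|x|+|a|)^{-2}$. Integrating twice in $a$ gives
$$g(x+a)-g(x)-g'(x)a\ge g\big(a/(1+|x|)\big).$$
Apply this to the martingale increments, and sum over $0\le t\le\lfloor N/2\rfloor$. The linear terms have mean zero, so some such $t$ satisfies
$$\mathbb E\,D\big(g((x_{t+1}-x_t)/w_t)\big)\le16/N.$$

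Fix this $t$, and write $p=p_t$, $w=w_t$, $V=V_t$. Define the symmetric kernel
$$K(z,u)=n^2\big(\Pr[U_N=z,U_{t+1}=u\mid\mathcal F_t]-p(z)p(u)\big).$$
On $U_{t+1}=u$, the increment $x_{t+1}(z)-x_t(z)$ equals $K(z,u)/(n\delta D(z)p(u))$. Therefore
$$\mathbb E\sum_{z,u}\min\Big\{\frac{K(z,u)^2}{\delta^2w(z)^2D(z)p(u)},\ \frac{n|K(z,u)|}{\delta w(z)}\Big\}\le64.\tag{2}$$
Terms with $p(u)=0$ have $K(z,u)=0$ and are omitted.

**Step 2: splitting the kernel.** Let $A=\{z:w(z)\le1/\delta\}$ and $W_0=wD$. Then $\mathbb E\|W_0\|\le9$ and $\mathbb ED(A^c)\le9\delta$, and $p\le2D$ on $A$. If $z,u\in A$ and $w(z)\le w(u)$, the summand in (2) is at least
$$\min\Big\{\frac{K(z,u)^2}{2\delta^2W_0(z)W_0(u)},\ n|K(z,u)|\Big\}.$$
This expression is symmetric in $z$ and $u$, so its expected sum over $A\times A$ is at most $128$. Split the restriction of $K$ to $A\times A$ as $K'+K''$, putting an entry in $K'$ when the first term is the smaller. Both parts are symmetric, and
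$$\Lambda^2:=\sum_{z,u}\frac{K'(z,u)^2}{W_0(z)W_0(u)}\ \text{ has }\ \mathbb E\Lambda^2\le256\delta^2,\qquad\mathbb E\sum_{z,u}|K''(z,u)|\le\frac{128}n.$$

**Step 3: defining $Y$.** Let $Y$ be the restriction of $V-\mathbb E[V\mid\mathcal F_t]$ to $A$. Unused entries are fresh, so $\mathbb E[X_i\mid\mathcal F_t]=p-D$ for $i>t$. Hence $\mathbb E\|\mathbb E[V\mid\mathcal F_t]\|\le8\delta$.

Since $\sum_i\xi_i\le n$, the restriction of $V$ to $A^c$ has norm at most $V(A^c)+2D(A^c)$. The set $A$ is $\mathcal F_t$-measurable, so this has expectation at most $26\delta$. Thus $\mathbb E\|V-Y\|\le34\delta$.

**Step 4: the covariance of $Y$.** Take distinct $i,j>t$. Condition on $\mathcal F_t$, the indices, and the used entries. Then $h(U_i)-D(h)$ has mean $X_i(h)$, and its product with $h(U_j)-D(h)$ has mean $X_i(h)X_j(h)$. It follows that
$$\operatorname{Cov}(X_i(h),X_j(h)\mid\mathcal F_t)=K(h,h)/n^2,$$
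where $K(h,h)=\sum_{z,u}K(z,u)h(z)h(u)$. For $h$ supported on $A$, we obtain
$$\mathbb E[Y(h)^2\mid\mathcal F_t]\le|K(h,h)|+\mathbb E[X_N(h)^2\mid\mathcal F_t]\le|K'(h,h)|+Q(h^2),\tag{3}$$
with
$$Q(z)=\sum_u|K''(z,u)|+2\,\mathbb E\big[\xi_N(\mathbb 1\{U_N=z\}+D(z))\mid\mathcal F_t\big].$$
The outer inequality in (3) extends to all $h$, because $Y$ and $K'$ are supported on $A$ and $A\times A$. We have $\mathbb E\|Q\|\le132/n$. Set $W=W_0+nQ$, so that $\mathbb E\|W\|\le141$.

**Step 5: summing over a basis.** Let $(h_j)$ be an orthonormal basis of the span of $\mathcal G$ in $L_2(W)$. The functions $h_j\otimes h_j$ are orthonormal in $L_2(W\times W)$. Bessel's inequality and $W\ge W_0$ give $\sum_jK'(h_j,h_j)^2\le\Lambda^2$. Also $Q(h_j^2)\le1/n$. By (3),
$$\sum_j\mathbb E[Y(h_j)^2\mid\mathcal F_t]\le\sqrt k\,\Lambda+k/n\le\sqrt k\,(\Lambda+\delta),$$
where the last step uses $k\le\delta^{-2}\le n$. Finally,
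$$\mathbb E\sup_{h\in\mathcal G}|Y(h)|\le\mathbb E\sqrt{s\|W\|\sqrt k\,(\Lambda+\delta)}\le\sqrt{141\cdot17\,s\delta}\;k^{1/4}.\qquad∎$$

*Proof of Theorem 2.4(a).* The claim is trivial for $k>\delta^{-2}$. Otherwise, combine (1) with Lemma A.2 for $\mathcal G=\Phi_\theta$ and $s=1$. ∎

### A.3 Controlling Small Sets

Let $\Phi$ have VC dimension at most $d$, and put $\varepsilon=30\delta^{2/d}$. We may assume that $\varepsilon<1/2$ and that $\delta$ is below a small universal constant. Otherwise Theorem 2.3(a) holds by taking $C$ large.

Let $\mathcal H_\theta$ consist of the sets $\{\phi\ne\phi'\}$ with $\phi,\phi'\in\Phi_\theta$. By Sauer's lemma, it has VC dimension at most $10d$.

**Lemma A.3.** There is a universal $C_1$ such that, for $S\sim D^n$ and $\theta=\mathcal T(S)$, the variable
$$\Xi=\sup_{H\in\mathcal H_\theta}\Big(\hat S(H)-D(H)-C_1\sqrt{D(H)+\varepsilon}\Big)_+$$
satisfies $\mathbb E\,\Xi\le6\sqrt\delta$.

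*Proof.* Put $\lambda=\ln(1/\delta)$, and use a pool of size $N=\lceil2n^2/\lambda\rceil$. Then $\rho\le\delta$, $N\le3n^2/\lambda\le n^2$, and $\Pr(\mathcal E)\ge e^{-n^2/N}\ge\sqrt\delta$. Define
$$\Psi(\theta,u)=\sup_{H\in\mathcal H_\theta}\Big(N(\hat u-D)(H)-C_1n\sqrt{D(H)+\varepsilon}\Big)_+.$$
Changing one entry of $u$ changes $\Psi$ by at most one.

First, fix $\theta$ and draw a fresh $U'\sim D^N$. Apply relative approximation for each power of two $\nu\in(\varepsilon/2,1/2]$, with $\beta=\delta^3$ and $\alpha=\sqrt{23c_0\lambda/(N\nu)}$. The sample-size condition holds because $10d\ln(1/\nu)\le20\lambda$. We have $\alpha\le1/2$ for small $\delta$, because $N\nu\ge30\delta^{-2}/\lambda$. There are at most $3\lambda$ values of $\nu$, so all the approximations hold with probability at least $1-\delta^2$.

On this event, given $H$, choose $\nu$ with $(D(H)+\varepsilon)/3\le\nu\le D(H)+\varepsilon$. Then
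$$N(\hat U'-D)(H)\le2N\alpha(2D(H)+\nu)\le14\sqrt{23c_0\lambda N\nu}\le C_1n\sqrt{D(H)+\varepsilon}$$
for $C_1=14\sqrt{69c_0}$. Thus $\Psi(\theta,U')=0$ with probability at least $1-\delta^2$.

The Efron–Stein inequality bounds the variance of $\Psi(\theta,U')$ by $N\le n^2$. By Cauchy–Schwarz, its mean $\mu$ satisfies $\mu^2\le\delta^2(n^2+\mu^2)$, so $\mu\le2\delta n$. Lemma A.1 now gives $\mathbb E\Psi(\theta,U)\le6\delta n$.

Finally, $\mathbb E[N(\hat U-D)\mid\mathcal E,S,\theta]=n(\hat S-D)$. As $\Psi$ is nonnegative and convex in $\hat u$, we get $\mathbb E\Psi(\theta,U)\ge\sqrt\delta\,n\,\mathbb E\,\Xi$. ∎

### A.4 Proof of Theorem 2.3(a)

Return to the pool of size $n^2$, with $t,Y,W$ from Lemma A.2. Give $\Phi_\theta$ the distance $W(|\phi-\phi'|)/\|W\|$. Let $m$ be the least integer with $2^m\varepsilon\ge1$.

For $0\le j<m$, choose an $\mathcal F_t$-measurable maximal $2^j\varepsilon$-separated subset $\mathcal N_j$. The packing bound gives $|\mathcal N_j|\le2^{-jd}\delta^{-2}$. Let $\mathcal N_m$ consist of one member of $\Phi_\theta$.

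Link each element of $\mathcal N_j$ to a nearest element of $\mathcal N_{j+1}$. This produces at most $|\mathcal N_j|$ differences $h$, each with $W(h^2)\le2^{j+1}\varepsilon\|W\|$. Applying Lemma A.2 to each level and to $\mathcal N_m$ gives
$$\mathbb E\max_{\phi\in\mathcal N_0}|V_t(\phi)|\le C\sqrt\delta+C\sqrt\varepsilon\sum_{j<m}2^{j(2-d)/4}.\tag{4}$$

For $\phi\in\Phi_\theta$, let $\phi_0\in\mathcal N_0$ be nearest to it, and let $H=\{\phi\ne\phi_0\}$. Then $D(H)\le W(H)\le\varepsilon\|W\|$. On $\mathcal E$,
$$|V_t(\phi-\phi_0)|\le\hat S(H)+D(H)\le\Xi+(C_1+2)\sqrt{\varepsilon(\|W\|+1)}.$$
The right side does not depend on $\phi$. Given $\mathcal E$, the pair $(S,\theta)$ has its usual law, so Lemma A.3 applies. This remainder therefore contributes at most $C\sqrt\delta+C\sqrt\varepsilon$ to (1).

The sum in (4) is $O(1)$ uniformly over $d\ge3$. It is $O(\ln(1/\delta))$ for $d=2$, and $O(\varepsilon^{-1/4})$ for $d=1$. Substituting $\varepsilon=30\delta^{2/d}$ completes the proof. ∎

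## Appendix B: Proofs of the Lower Bounds and Applications

### B.1 Three Facts about Repetitions

For a tuple $R$, let $\Delta(R)$ indicate that its entries are distinct. Write $\|D\|_2^2=\sum_xD(x)^2$.

**Lemma B.1.** Let $R,R'\sim D^m$ and $x\sim D$ be independent, and let $s$ be the number of values common to $R$ and $R'$.

(a) $\mathbb E[\Delta(R)\mathbb 1\{x\in R\}]\le2/(m+1)$.

(b) For $F\ge0$, we have $\mathbb E[\Delta(R)\Delta(R')F(s)]\le\sup_{i\ge0}(2/3)^{i-1}F(i)$.

(c) For $m\ge2$, we have $\|D\|_2\,\mathbb E\Delta(R)\le20/m$.

*Proof.* (a) For each pair among the $m+1$ points, consider the event that it is the only equal pair. These $\binom{m+1}2$ events are disjoint and equiprobable. The event in (a) is the union of $m$ of them.

(b) Condition on the multiset of all $2m$ points. Only multisets with no triple contribute. Suppose that $i$ values occur twice. Both tuples are free of repetitions exactly when all $i$ pairs are split between them, and then $s=i$. This has probability
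$$\prod_{l=0}^{i-1}\frac{m-l}{2(m-l)-1}\le(2/3)^{i-1}.$$

(c) Put $a=m\|D\|_2$. We may assume $a\ge1$. The number of equal pairs has mean $\mu\ge a^2/4$, and variance at most $\mu+m^3\sum_xD(x)^3\le\mu+a^3$. Chebyshev's inequality gives $\mathbb E\Delta(R)\le4/a^2+16/a\le20/a$. ∎

### B.2 Proof of Proposition 4.2

Replace a test by its conditional mean given the input. As the algorithm ignores labels, this preserves the signed gap and changes the expected absolute gap by at most $1/(2\sqrt n)$. We may therefore work with an arbitrary distribution $D$ on $\mathcal X$.

Let $\mathbb E_0$ denote expectation over an untilted table $\theta\sim P^{\mathcal X}$. Define
$$L_{R,j}(\theta)=\Delta(R)\prod_{x\in R}\big(1+v_j(\theta(x))\big),\qquad\Gamma_{jj'}=P(v_jv_{j'}).$$
Given $S$ and $J=j$, the output has density $L_{S,j}+1-\Delta(S)$ with respect to $P^{\mathcal X}$. Independence of the table entries gives $\mathbb E_0L_{R,j}=\Delta(R)$ and
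$$\mathbb E_0[L_{R,j}L_{R',j'}]=\Delta(R)\Delta(R')(1+\Gamma_{jj'})^s.\tag{5}$$

**DG.** The algorithm is symmetric, so it suffices to consider the first training point. Write $S=(x,R)$. The density of $(x,\theta)$ with respect to $D\times P^{\mathcal X}$ is
$$\mathbb E_{R,J}[L_{R,J}+1-\Delta(R)]+G_x(\theta)-\mathbb E_{R,J}\big[\mathbb 1\{x\in R\}(L_{R,J}-\Delta(R))\big],$$
where $G_x(\theta)=\mathbb E_{R,J}[\mathbb 1\{x\notin R\}v_J(\theta(x))L_{R,J}]$. The first term does not depend on $x$. The last has $L_1$ norm at most $4/n$, by Lemma B.1(a).

Let $\Gamma=\Gamma_{JJ'}$ for independent $J,J'$. Definition 4.1 gives $\mathbb E\Gamma=0$, $|\Gamma|\le1/5$, and $\mathbb E\Gamma^2\le\gamma^4/r$. Computing as in (5), and then subtracting a term of mean zero,
$$\mathbb E_0G_x^2=\mathbb E\Big[\mathbb 1\{x\notin R\cup R'\}\Delta(R)\Delta(R')\,\Gamma\big((1+\Gamma)^s-1\big)\Big].$$
We have $|\Gamma((1+\Gamma)^s-1)|\le s(6/5)^{s-1}\Gamma^2$. Lemma B.1(b) then gives
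$$\mathbb E_0G_x^2\le\frac{\gamma^4}r\sup_{i\ge0}i(4/5)^{i-1}\le\frac{4\gamma^4}r.$$

The law of $(x,\theta)$ is thus within $2\gamma^2/\sqrt r+4/n$, in $L_1$, of a product $D\times\mu$. Taking the $\theta$-marginal shows the same for the product of its marginals. The total variation between the law and the product of its marginals is therefore at most $2\gamma^2/\sqrt r+4/n$, which is the DG bound.

**Strong DG.** Fix a test $\phi=\phi_\theta$. Samples with repetitions receive an untilted table, so they contribute at most $\mathbb E_S\mathbb E_0|(\hat S-D)(\phi)|\le1/(2\sqrt n)$.

For the other samples, let $D^*$ be the probability measure proportional to $D(x)(1+v_J(\theta(x)))$, and put $\tilde\phi=\phi-D^*(\phi)$. With $R=(x_2,\dots,x_n)$,
$$\mathbb E[\Delta(S)\tilde\phi(x_1)\tilde\phi(x_2)]=\mathbb E_{R,J}\mathbb E_0\Big[L_{R,J}\,\tilde\phi(x_2)\sum_{x\notin R}D(x)(1+v_J(\theta(x)))\tilde\phi(x)\Big].$$
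The inner sum over all $x$ is zero, so we may replace it by minus the sum over $x\in R$. For $x\in R$, we have $\mathbb E_0[L_{R,j}(1+v_j(\theta(x)))]\le\frac65\Delta(R)$. By Lemma B.1(a), the displayed quantity is at most $12/(5n)$ in absolute value. Expanding $\hat S(\tilde\phi)^2$ and applying Cauchy–Schwarz gives
$$\mathbb E\big[\Delta(S)\,|(\hat S-D^*)(\phi)|\big]\le2/\sqrt n.$$

Next, the definition of $D^*$ gives
$$|(D^*-D)(\phi)|\le|D(\phi\cdot v_J\circ\theta)|+|D(v_J\circ\theta)|.$$
Both terms have the form $|D(\psi\cdot v_J\circ\theta)|$, where $|\psi|\le1$ and $\psi$ is determined by $\theta$. We bound them by a change of measure.

Let $\Gamma^\theta$ be the Gram matrix of the functions $v_j\circ\theta$ in $L_2(D)$. Its mean under $\mathbb E_0$ is $(\Gamma_{jj'})$, which has operator norm at most $M\gamma^2/r$ by condition 3. The variances of its entries sum to at most $\|D\|_2^2\sum_{j,j'}P(v_j^2v_{j'}^2)\le M^2\|D\|_2^2$ by condition 2. Bounding the operator norm of the fluctuation by its Frobenius norm,
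$$\mathbb E_0\mathbb E_J\,D(\psi\cdot v_J\circ\theta)^2\le\mathbb E_0\|\Gamma^\theta\|_{\rm op}/M\le\gamma^2/r+\|D\|_2.$$

Let $\ell_j=\mathbb E_SL_{S,j}$. By (5), Cauchy–Schwarz, and Lemma B.1(b) with $F(i)=(36/25)^i$,
$$\mathbb E_0\ell_j^2\le\mathbb E[\Delta(S)\Delta(S')(6/5)^s]\le\sqrt{3/2}\;\mathbb E\Delta(S).$$
Cauchy–Schwarz and Lemma B.1(c) now give
$$\mathbb E\big[\Delta(S)|D(\psi\cdot v_J\circ\theta)|\big]=\mathbb E_0\mathbb E_J\big[\ell_J|D(\psi\cdot v_J\circ\theta)|\big]\le\frac{1.2\gamma}{\sqrt r}+\frac5{\sqrt n}.$$
Adding all the contributions, including the one from labels, gives at most $3\gamma/\sqrt r+13/\sqrt n$. ∎

### B.3 Hyperplane Tilts

Let $q$ be prime, and let $P$ be uniform on $\Omega=\mathbb F_q^{d-1}\times\mathbb F_q$. For $(a,b)\in\mathbb F_q^{d-1}\times\mathbb F_q$, put
$$h_{a,b}(u,w)=\mathbb 1\{w=\langle a,u\rangle+b\},\qquad v_{a,b}=\gamma\,\frac{qh_{a,b}-1}{\sqrt{q-1}}.$$

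The class $\{h_{a,b}\}$ has VC dimension at most $d$. Indeed, among any $d+1$ points, one of the vectors $(u,1)$ is a linear combination of the others. If some member of the class contains all these points, then every member that contains the other $d$ points contains this one too.

We check that the $v_{a,b}$ are $(\gamma,r)$-tilts with $r=q^{d-1}(q-1)$. Conditions 1 and 2 are immediate. For condition 3, let $\Pi_a$ be the orthogonal projection onto mean-zero functions of $w-\langle a,u\rangle$. For distinct $a$, these variables are pairwise independent, so the projections are mutually orthogonal. Hence
$$\mathbb E_{a,b}P\big((qh_{a,b}-1)h\big)^2=\mathbb E_aP\big((\Pi_ah)^2\big)\le q^{1-d}P(h^2).\tag{6}$$

Run Algorithm 1 with $D$ uniform on $\mathcal X$, and take $\Phi_\theta=\{h_{a,b}\circ\theta\}$. Let $|\mathcal X|\to\infty$ with the other parameters fixed. The sample is free of repetitions with probability tending to one. The table differs from an untilted one in at most $n$ entries, so all the population values $D(h_{a,b}\circ\theta)$ tend to $1/q$ in probability. Since $\hat S(\hat\phi)\ge\hat S(h_J\circ\theta)$,
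$$\liminf_{|\mathcal X|\to\infty}\mathbb E(\hat S-D)(\hat\phi)\ge P(h_{a,b}v_{a,b})=\gamma\sqrt{q-1}/q.\tag{7}$$

*Proof of Theorem 2.3(b).* Take $\gamma=1/10$ and a prime $q\in[\delta^{-2/d},2\delta^{-2/d}]$. Then $r\ge\delta^{-2}/2$. Proposition 4.2 gives strong DG with parameter at most $(0.3\sqrt2+13/\sqrt{1000})\delta<\delta$. The right side of (7) is at least $\gamma/\sqrt{2q}\ge\delta^{1/d}/20$. A sufficiently large finite $\mathcal X$ gives the claim. ∎

*Proof of Theorem 2.4(b).* Take $q=2$, and choose $d$ so that $r=2^{d-1}\in(k/2,k]$. Set $\gamma^2=\min\{1/9,\delta\sqrt r/4\}$. Proposition 4.2 gives $\delta$-DG. As $h_{a,1}=1-h_{a,0}$, the $r$ tests $h_{a,0}\circ\theta$ have the same uniform gap as the whole family. By (7), this gap is at least $\gamma/3$ for large $\mathcal X$. ∎

### B.4 Proof of Proposition 2.5

Use the lines $h_{a,b}$ with $d=2$ and a prime $q\ge16\delta^{-2}$. Let $D$ be uniform on $\mathcal X$, where $|\mathcal X|$ is a large multiple of $q^2$. Call a map $\mathcal X\to\mathbb F_q^2$ *balanced* if its fibers have equal size.

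If the sample has a repetition, the algorithm outputs a uniform balanced map. Otherwise, it draws a uniform $J=(a,b)$ and independent uniform points $\omega_1,\dots,\omega_n$ on that line. It then outputs a uniform balanced $\theta$ subject to $\theta(x_i)=\omega_i$ for all $i$.

Without repetitions, $\hat S(h_J\circ\theta)=1$ and $D(h_J\circ\theta)=1/q$. The gap is therefore at least $1-1/q-o(1)$ as $|\mathcal X|\to\infty$.

For strong DG at $D$, condition on no repetitions and on $(J,\omega_1,\dots,\omega_n)$. The pair $(S,\theta)$ is uniform among the compatible pairs, and every balanced $\theta$ is compatible with equally many samples. Hence $\theta$ is independent of $(J,\omega_1,\dots,\omega_n)$. Given $(\theta,J)$, the sample is within $o(1)$ in total variation of $n$ independent uniform draws from the preimage of the line.

Apply (6) to the function $h$ that averages $\phi_\theta$ over each fiber. This gives, uniformly over tests,
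$$\mathbb E|(\hat S-D)(\phi_\theta)|\le\frac1{\sqrt q}+\frac1{2\sqrt n}+o(1)\le\frac{3\delta}4+o(1).$$
A sufficiently large $\mathcal X$ gives both claims. ∎

### B.5 Proof of Corollary 3.1

**Upper bounds.** Put $m_b=(\hat S-D)(\psi_b)$. The two calibration gaps differ by at most $\min\{1,\|m\|_1\}$. The $\psi_b$ have disjoint supports, so $\phi_\sigma=(1+\sum_b\sigma_b\psi_b)/2$ is a test for each $\sigma\in\{\pm1\}^k$. These tests have linear dimension at most $k+1$, and $\|m\|_1=2\max_\sigma|(\hat S-D)(\phi_\sigma)|$. Theorem 2.4(a) gives the first bound.

Under strong DG, Khintchine's inequality with uniform $\sigma$ gives
$$\mathbb E\|m\|_1\le\sqrt k\,\mathbb E\|m\|_2\le\sqrt{2k}\,\mathbb E|\langle\sigma,m\rangle|\le2\sqrt{2k}\,\delta.$$

**Lower bounds.** Let $r=\lfloor k/4\rfloor$. Choose a set $B$ of $2r$ bins with $\pi_b\in[1/4,3/4]$, and split it into $r$ pairs. Let $\bar\pi$ be the average of $\pi_b$ over $B$. On $\Omega=B\times B$, take $P=P_0\times P_1$, where
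$$P_0(b)=\frac{1-\pi_b}{2r(1-\bar\pi)},\qquad P_1(b)=\frac{\pi_b}{2r\bar\pi}.$$

For each $\sigma\in\{\pm1\}^B$ with opposite signs within every pair, set $v_\sigma(\omega_0,\omega_1)=\gamma\sigma_{\omega_1}/(4\pi_{\omega_1})$. Then $|v_\sigma|\le\gamma$ and $P(v_\sigma)=0$. For uniform $\sigma$, the function $v_\sigma$ is a sum, with independent random signs, of $r$ disjointly supported functions, each of squared norm at most $\gamma^2/r$. So these are $(\gamma,r)$-tilts.

Let $\mathcal X=\mathcal X'\times\{0,1\}$, and run Algorithm 1. For $x=(x',i)$ with $\theta(x)=(\omega_0,\omega_1)$, let $f_\theta(x)$ be the midpoint of bin $\omega_i$. Under $D$, draw $x'$ uniformly, draw $i\sim\operatorname{Bernoulli}(\bar\pi)$ independently, and set $y=i$.

Let $|\mathcal X'|\to\infty$. The population masses of bin $b\in B$ with labels one and zero tend to $\pi_b/(2r)$ and $(1-\pi_b)/(2r)$. Hence $\mathbb E\operatorname{cgap}(D)\to0$. On the training set, given the hidden $\sigma$, the mean of $\hat S(\psi_b)$ tends to $\gamma\sigma_b(1-\pi_b)/(8r)$. Hence $\liminf\mathbb E\operatorname{cgap}(\hat S)\ge\gamma/16$.

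By Proposition 4.2, the choice $\gamma^2=\min\{1/9,\delta\sqrt r/4\}$ gives $\delta$-DG, and the choice $\gamma=\min\{1/3,\delta\sqrt r/6\}$ gives $\delta$-strong DG. Since $r\ge k/8$, these choices attain the two stated rates. ∎
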